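# Federated Zeroth-Order Optimization under Gaussian Process Priors Can Be as Hard as the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated *zeroth-order optimization* (ZOO), the local functions can be modeled as samples of a *Gaussian process* (GP), which lets clients exchange gradient surrogates. The non-convex guarantee of Shu et al. for this approach contains the term $\beta\Delta/\epsilon$. This is the number of rounds in which gradient descent, with no prior at all, brings the squared gradient norm of a $\beta$-smooth function with initial gap $\Delta$ down to $\epsilon$. We show that the GP assumption cannot improve this dimension-free term. We construct a GP with a public mean and a shift-invariant kernel under which every protocol with polynomially many bits needs $\Omega(\min\{\beta\Delta,G/N\}/\epsilon)$ rounds, for $N\ge2$ independent clients of heterogeneity $G$. Local queries and computation are unrestricted. The bound is tight up to a constant when $G\ge N\beta\Delta$. The domain is a box with one unbounded coordinate, and a variant without shift invariance works on all of $\mathbb R^d$. The dimension is at least exponential in the number of rounds. The construction combines (a) Gaussian labels on a *depth-robust graph* with (b) a *periodic mean function* that forces every stationary point to contain a long path of correct labels.

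## 1 Introduction

In federated ZOO, $N$ clients minimize the average of local functions that they can only evaluate. The FZooS algorithm of Shu et al. [1] assumes that these functions are drawn from a GP with a shift-invariant kernel. Its clients transmit random-feature summaries of their posteriors, so that each of them can predict the global gradient at unvisited points. One may hope that such predictions reduce the number of communication rounds. However, the non-convex bound of [1, Thm. 2(iii)], which assumes a geometric decay of the posterior variance, is $\mathcal O(\beta\Delta/\epsilon+\sqrt G/\epsilon)$ at the largest permitted learning rate. This paper asks whether a better surrogate or a better analysis could remove the first term.

Existing lower bounds do not answer this question (Sec. 3). They hide a path by a random rotation [2] or by a random channel [3], and the resulting laws are far from Gaussian. Under a GP prior, the mean is public and the randomness enters linearly, so it is unclear where a path could be hidden.

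We construct a GP, the *ratchet prior*, that is nevertheless as hard as the worst case (Sec. 4). Its random part defines a labeling problem on a depth-robust graph (Sec. 4.1). Its mean has a clock coordinate whose derivative stays away from zero as long as many labels are wrong (Sec. 4.2).

We first show that every approximate stationary point contains a long path of correct labels (Sec. 5.1). We then show that a round of communication extends such a path by at most one node (Sec. 5.2). Together these give

$$R=\Omega\big(\min\{\beta\Delta,\;G/N\}/\epsilon\big).$$

To our knowledge, this is the first lower bound that matches gradient descent under a Gaussian law. In contrast to the federated bounds for zero-respecting algorithms [4], it places no restriction on what the messages encode. Related work is discussed in Appx. A.

## 2 Problem Setup and Notations

Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex, and fix $x_0\in\mathcal X$. The clients hold independent samples $f_1,\dots,f_N\sim\mathcal{GP}(\mu,k)$, where $N\ge2$ and both $\mu$ and $k$ are known to everyone. The global function is $F\triangleq\frac1N\sum_if_i$. We call the prior **$(\beta,\Delta,G)$-regular** if, with probability at least $0.99$, $F$ is $\beta$-smooth on $\mathcal X$ and

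$$F(x_0)-\inf_{\mathcal X}F\le\Delta,\qquad \sup_{x\in\mathcal X}\frac1N\sum_i\|\nabla f_i(x)-\nabla F(x)\|^2\le G .$$

These are the smoothness, gap and heterogeneity conditions of [1].

A point $x\in\mathcal X$ is **$\epsilon$-stationary** if $\|\nabla F(x)+v\|^2\le\epsilon$ for some $v$ in the normal cone of $\mathcal X$ at $x$. This is implied by the criterion $\|\nabla F(x)\|^2\le\epsilon$ of [1] and coincides with it at interior points.

On an auxiliary space $\mathbb R^m$ we use the normalized inner product $\langle u,v\rangle=\frac1m\sum_pu_pv_p$, its norm $|\cdot|$, and the corresponding gradients. Squared norms add over products of such spaces. A *standard field* on a Euclidean space is a centered GP with covariance $\exp(-|u-u'|^2/2)$. The letter $C$ denotes absolute constants that may change from line to line.

## 3 Framework and Challenges for Lower Bounds

We first describe the algorithms covered by the lower bound (Sec. 3.1) and then the obstacles that a Gaussian instance has to overcome (Sec. 3.2).

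### 3.1 Communication Framework

In each of $R$ rounds, all clients send a message to the server simultaneously. The message of client $i$ is any measurable function of $f_i$, of all messages from earlier rounds, and of a random seed independent of the functions. The server computes its output from the transcript and the seed. The protocol uses **$B$ bits** if, for each seed, the transcript takes at most $2^B$ values.

Each client thus knows its entire function, and broadcasts are free. At finite precision, the framework contains FZooS with any number of local steps, any active queries and any correction length; its two transmissions per round count as two rounds. It also contains a server that makes polynomially many parallel gradient queries per round. The following elementary upper bounds serve as a reference (proof in Appx. C.1).

**Proposition 1.** *Under every $(\beta,\Delta,G)$-regular prior, an $\epsilon$-stationary point can be found with probability at least $0.9$:*

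1. *in $\mathcal O(1+\beta\Delta/\epsilon)$ rounds, with $\mathcal O(d\ln(2+dNG/\epsilon))$ bits per message;*
2. *without communication, if $G\le N\epsilon/160$.*

### 3.2 Challenges under a Gaussian Prior

**Challenge of Sequential Progress.** Suppose that the label of each node in a chain is a Gaussian function of the previous label. A guessed label has a continuation with the same law as the true one. An algorithm can therefore start at many nodes at once and leave few inconsistencies. We need **(A)** a labeling problem that remains sequential when a constant fraction of the labels may be wrong.

**Challenge of Spurious Stationary Points.** Correcting a label invalidates its descendants, so a wrong labeling can be a local minimum. We need **(B)** a direction in which the gradient detects wrong labels even when none of them can be improved locally.

## 4 The Ratchet Prior

Fix an integer $n\ge4$ and a number $K\ge1$. For large absolute constants $C_1,C_2,C_3$, chosen in this order, let

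$$\Lambda=C_1\sqrt K,\qquad \delta=\frac{1}{C_2\Lambda^{13}},\qquad \eta=\frac{\delta}{8n},\qquad Q=\big\lceil(\Lambda n/\delta)^{C_3}\big\rceil .$$

Assume $d\ge\max\{N,Q^{4n}\}$, and put $m_j=\lceil\sqrt d\,\rceil Q^j$ for $0\le j\le n$.

### 4.1 Gaussian Labels on a Depth-Robust Graph

An edge $j\to j'$ has **level** $s\ge1$ if $2^{s-1}\le j'-j<2^s$. Requirement (A) is met by a version of the graph of Erdős, Graham and Szemerédi [5] (proof in Appx. B.1).

**Lemma 1.** *There are an absolute constant $D$ and a directed graph on $\{1,\dots,n\}$, with all edges increasing, such that:*

1. *every node has at most $D$ incoming and $D$ outgoing edges of each level;*
2. *after deleting any set of at most $n/32$ nodes, a directed path with at least $n/2$ nodes remains.*

We take two disjoint copies of this graph, called **lanes**. Sums over nodes cover both lanes unless stated otherwise.

Let $S=\lceil\log_2n\rceil$. Node $j$ has **registers** $z_{j,0},\dots,z_{j,S}\in\mathbb R^{m_j}$, and there is one **clock** $\tau\in\mathbb R$. Define

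$$\|(\tau,z)\|_*^2\triangleq\tau^2+\sum_{j,s}\lambda_s^2|z_{j,s}|^2,\qquad\lambda_s\triangleq(s+1)^2,\qquad\mathcal Z\triangleq\{z:\text{all }|z_{j,s}|\le5\}.$$

The **address** $a_j$ of node $j$ lists one register for each incoming edge: an edge $j'\to j$ of level $s$ contributes $z_{j',s}$.

Each client $i$ draws independent standard fields $H_j^{(i)}$ on the product of $\mathbb R^{m_j}$ and the address space of $j$. With $\omega=Q^{1/4}$, let

$$h^{(i)}_j(u,a)\triangleq\frac{\omega}{\sqrt{m_j}}H^{(i)}_j(u/\omega,\Lambda a),\qquad\pi^{(i)}_j(a)\triangleq-\nabla_uh^{(i)}_j(0,a).$$

Symbols without a superscript refer to the standard field $H_j=N^{-1/2}\sum_iH_j^{(i)}$. The $m_j$ coordinates of $\pi_j$ are independent centered GPs with covariance $\exp(-\Lambda^2|a-a'|^2/2)$.

Let $\chi$ be coordinatewise clipping to $[-1,1]$ in the box setting, and the identity in the unconstrained setting. The **label** of node $j$ is $y_j\triangleq\chi(\pi_j(a_j))$. Node $j$ is **correct** at $z$ if

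$$|z_{j,s}-y_j|\le\frac1{8\Lambda}\qquad\text{for all }0\le s\le S .$$

### 4.2 Periodic Mean Function

Let $w(t)=\sin^2(\pi t/2)$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. The **phase** $t\in[0,8n)$ equals $\tau$ modulo $8n$ in the first lane and $\tau+4n$ modulo $8n$ in the second. With $\theta_0=0$ and $\theta_s=2^{s-1}$ for $s\geq1$, define

$$w_{j,s}\triangleq w\Big(\frac{t-j-\theta_{s-1}}{\theta_s-\theta_{s-1}}\Big),\qquad\alpha(t)\triangleq1-w\Big(\frac{t-2n}{6n}\Big).$$

Put $e_{j,s}=z_{j,s}-z_{j,s-1}$, $E_j=(\lambda_sw_{j,s}e_{j,s})_{s=1}^S$ and $\psi(q)=q/(1+q)$. The mean function is

$$\mu_0(\tau,z)\triangleq\frac12\sum_j|z_{j,0}|^2+\sum_j\alpha(t)\,\psi(|E_j|^2),$$

where each node uses the phase of its lane.

In each period, the penalties for inconsistent registers are switched on in the order of the graph and then fade out together. A penalty is switched on while its register is still free to move, so switching it on barely resists the clock. Any penalty that remains later pushes the clock forward as it fades. This ratchet meets requirement (B). Long edges use heavier registers with slower switches, which avoids a logarithmic loss from the degree of the graph.

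### 4.3 Local Functions

We analyze the model functions

$$\widetilde f_i\triangleq\mu_0-\sqrt N\sum_j\langle z_{j,0},\pi_j^{(i)}(a_j)\rangle,\qquad\widetilde F\triangleq\frac1N\sum_i\widetilde f_i=\mu_0-\sum_j\langle z_{j,0},\pi_j(a_j)\rangle,$$

and realize them in two ways.

**Box Setting.** Let $\mathcal X=\mathbb R\times[0,1]^{d-1}$, $\nu=2/\sqrt{m_n}$ and $\tau=\nu x_1$. Give register $(j,s)$ its own block of $\lambda_s^2m_n$ coordinates of $x$, split into $m_j$ equal groups. The blocks fit because $d\ge Q^{4n}$. Each entry of $z_{j,s}$ is twice the average of its group, minus one. Set

$$f_i(x)\triangleq\mu_0(\tau,z)+\sqrt N\sum_jh_j^{(i)}(z_{j,0},a_j).\tag{1}$$

Since $z$ is affine in $x$, the kernel is a positive combination of $2n$ squared exponential kernels $\exp(-(x-x')^\top M_j(x-x'))$ with $M_j\succeq0$. In particular, it is shift-invariant.

**Unconstrained Setting.** Identify the space of $(\tau,z)$, normed by $\|\cdot\|_*$, isometrically with a subspace of $\mathbb R^d$, and ignore the orthogonal complement. Let $\varsigma$ act on each register by a radial map into the ball of radius $5$ that is the identity on the ball of radius $4$ and has first and second derivatives bounded by $C$. With $\rho_s=2+\sum_{0\le s'<s}\lambda_{s'}^{-1}<4$ and $W$ a large constant multiple of $\Lambda$, set

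$$f_i(x)\triangleq\widetilde f_i(\tau,\varsigma(z))+\frac W2\sum_{j,s}\lambda_s^2\,(|z_{j,s}|-\rho_s)_+^2.\tag{2}$$

These are again independent samples of a GP.

## 5 Theoretical Analysis

Sec. 5.1 describes the stationary points, and Sec. 5.2 bounds the number of rounds needed to reach one. Both use an event $\mathcal E$ of probability at least $0.999$, defined in Appx. B.2, on which the fields satisfy uniform derivative bounds.

### 5.1 Stationarity Analysis

Write $\nabla_{j,s}$ for the gradient in $z_{j,s}$. The following bounds are proved in Appx. C.2.

**Proposition 2.** *On $\mathcal E$, the following hold on $\mathbb R\times\mathcal Z$, with smoothness and Lipschitz constants taken in $\|\cdot\|_*$.*

1. *$\widetilde F$ is $C\Lambda^2$-smooth, $|\widetilde F|\le Cn$, and $|\nabla_{j,s}\widetilde F|\le C\Lambda\lambda_s$.*
2. *$\widetilde f_i-\mu_0$ is $C\Lambda\sqrt{Nn}$-Lipschitz, and $|\widetilde f_i|\le Cn\sqrt N$.*

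Call $(\tau,z)\in\mathbb R\times\mathcal Z$ **balanced** if every $z_{j,0}$ lies in the range of $\chi$, if $|\partial_\tau\widetilde F|\le\delta$, and if there are $g_{j,s}\ge0$ with $\sum_{j,s}g_{j,s}^2\le\delta^2$ such that

$$\langle\nabla_{j,0}\widetilde F,\,z_{j,0}-y_j\rangle\le g_{j,0},\qquad\langle\nabla_{j,s}\widetilde F,\,e_{j,s}\rangle\le\lambda_sg_{j,s}\quad(s\ge1).\tag{3}$$

Sufficiently accurate stationary points in either setting are balanced (Appx. C.5).

**Theorem 1.** *On $\mathcal E$, every balanced point has a directed path of at least $n/2$ correct nodes.*

The proof is in Appx. C.3. The tolerance $\delta$ and the smoothness do not depend on $n$, and the range is $\mathcal O(n)$. The length of the path is therefore proportional to $\beta\Delta/\epsilon$.

### 5.2 Communication Analysis

**Theorem 2.** *Let a protocol with at most $d^K$ bits and $R<n$ rounds output $z\in\mathcal Z$. The probability that $\mathcal E$ holds and $z$ has a directed path of $R+1$ correct nodes is at most $0.001$.*

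The proof is in Appx. C.4. The fields are analytic, so a message can reveal something about every address. The proof shows that a constant fraction of the variance at the next address stays hidden, which is enough to continue the induction. Combining the two theorems gives the main result (proof in Appx. C.5).

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $N\ge2$, $K\ge1$ and $\beta,\Delta,G,\epsilon>0$ satisfy*

$$\Gamma\triangleq\frac{\min\{\beta\Delta,\,G/N\}}{\epsilon}\ge C_0K^{14},\qquad d\ge\max\{N,\Gamma^\Gamma\}.$$

*In each of the following settings there is a $(\beta,\Delta,G)$-regular GP prior under which every protocol with at most $d^K$ bits and at most $\Gamma/(C_0K^{14})$ rounds outputs an $\epsilon$-stationary point with probability at most $0.01$.*

1. *$\mathcal X=\mathbb R\times[0,L]^{d-1}$ for some $L>0$. Here the kernel is a finite sum of squared exponential kernels, and $\max_i\sup_{\mathcal X}|f_i|\le\sqrt N\Delta$ with probability at least $0.99$.*
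2. *$\mathcal X=\mathbb R^d$, so that $\epsilon$-stationarity means $\|\nabla F(x)\|^2\le\epsilon$.*

Rescaling $x$ makes $L=1$ without changing $\Gamma$. The normalization $|f_i|\le1$ of [1] holds when $\Delta\le N^{-1/2}$. Prop. 1 now gives a matching upper bound.

**Corollary 1.** *Fix $K\ge2$, let $G\ge N\beta\Delta$ and $\beta\Delta/\epsilon\ge C_0K^{14}$, and let $d$ be sufficiently large. In both settings, the optimal number of rounds with $d^K$ bits and success probability $0.9$, under the hardest regular GP prior, is $\Theta(\beta\Delta/\epsilon)$.*

Thm. 3 has three consequences for the approach of [1]. **(a)** No choice of surrogate, correction length, local steps or active queries improves the term $\beta\Delta/\epsilon$ uniformly over priors and dimensions, as long as the number of features is polynomial in $d$. **(b)** Query efficiency and round efficiency are separate matters, since the bound holds for clients who know their functions exactly. **(c)** Communication becomes necessary at heterogeneity of order $N\epsilon$: none is needed below a small multiple of this value, while the lower bound grows linearly in $G$ from a large multiple of it up to $N\beta\Delta$.

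## 6 Conclusion and Discussion

We have shown that a known GP prior with a shift-invariant kernel can force the worst-case number of rounds in non-convex federated ZOO. A better dimension-free rate therefore needs further assumptions on the prior or the domain.

The result has three limitations. Firstly, the dimension is $\Gamma^\Gamma$, so faster rates with a logarithmic dependence on $d$ are not excluded. Secondly, the construction uses a non-zero mean, which [1] allows, and one unbounded coordinate, whereas [1] works on $[0,1]^d$. We do not know whether centered shift-invariant priors, or priors on the compact cube, can be equally hard. Thirdly, we have no matching upper bound when $N\epsilon\ll G\ll N\beta\Delta$.

## Appendix A: Related Work

**Lower Bounds for Stationary Points.** Carmon et al. [2] proved that $\Omega(\beta\Delta/\epsilon)$ oracle calls are needed in the worst case, and Zhou et al. [3] reduced the required dimension to seven. Multi-round lower bounds in distributed optimization commonly restrict algorithms by span or zero-respecting conditions [4, 6, 7]. None of these hard distributions is a GP.

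**Optimization of Gaussian Random Functions.** Wu et al. [8] give convergence rates for local Bayesian optimization. Benning and Döring [9] show that gradient span methods behave deterministically on high-dimensional isotropic fields. Huang and Sellke [10] prove that low-degree algorithms and Langevin dynamics fail to find *stable* local optima of certain spin glasses. Those works study natural fields or particular algorithm classes. Thm. 3 uses a designed field, and it covers all stationary points and all protocols within the bit budget.

**Sequential Work and Pointer Chasing.** The idea that labeling a depth-robust graph stays sequential despite a fraction of wrong labels is due to Mahmoody, Moran and Vadhan [11]; see also [12]. Thm. 2 is a Gaussian analogue of pointer chasing [13]. Its Lemma C.1 adapts density-restoring partitions and presampling [14, 15], and such partitions were applied to pointer chasing in [16]. What we add is the periodic mean, the passage to analytic Gaussian fields, and the embedding without logarithmic loss.

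## Appendix B: The Graph and the Gaussian Fields

### B.1 Proof of Lemma 1

We follow [5], keeping track of levels. Every finite set $J$ carries a graph of degree at most an absolute constant $D_0$ in which any two disjoint subsets of size at least $|J|/64$ are adjacent. Indeed, a union of $D_0/2$ random permutations misses a given pair of subsets with probability at most $(63/64)^{D_0|J|/128}$, and there are at most $4^{|J|}$ pairs.

For all integers $p,q\ge0$, place such a graph on the window $(q2^p,(q+2)2^p]\cap\{1,\dots,n\}$. Keep its edges of length at least $2^{p-5}$, directed increasingly. Each level receives edges from at most six values of $p$, so part 1 holds with $D=12D_0$. The graph also has the following property.

> **(E)** If $A$ lies to the left of $A'$, both lie in an interval of $l$ nodes, and both have size at least $l/8$, then some edge goes from $A$ to $A'$.

To see this, choose $p$ with $2^{p-1}<l\le2^p$ and a window containing the interval. The window has fewer than $4l$ nodes. The leftmost $\lceil|A|/2\rceil\ge l/16$ nodes of $A$ are at distance more than $l/16>2^{p-5}$ from $A'$. Some edge of the window joins them to $A'$, and that edge was kept.

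Now delete at most $n/32$ nodes. Call a node *clean* if every interval containing it has at most a fraction $1/8$ of deleted nodes. A minimal cover of the other nodes by intervals violating this condition has multiplicity at most two. Hence at most $16\cdot n/32$ nodes are not clean.

Let $j$ be clean. We claim that in an interval of $l$ nodes starting at $j$, at most $l/4$ nodes are undeleted and unreachable from $j$. It follows that at least $5l/8$ are reachable. The claim holds for $l=1$. For $l\ge2$, the first $\lfloor l/2\rfloor$ nodes contain, by induction, at least $5l/24$ reachable nodes and at most $l/8$ undeleted unreachable ones. By (E), the remaining nodes contain fewer than $l/8$ undeleted unreachable ones. This proves the claim.

The same argument applies backwards. For clean $j<j'$, more than half of $[j,j']$ is reachable from $j$, and more than half reaches $j'$. So a path joins $j$ to $j'$, and concatenation gives a path through all clean nodes. ∎

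### B.2 Uniform Bounds on the Fields

We use two consequences of the Sudakov–Fernique inequality and Gaussian concentration [17].

**(G1)** Let $H$ be a standard field in dimension at most $p$, and let $\varrho\ge1$. With probability at least $1-Ce^{-p}$, all derivatives of $H$ of order at most four have operator norm at most $C\varrho\sqrt p$ on the ball of radius $\varrho$. The expected suprema obey the same bound. This holds because $(u,v)\mapsto D^lH(u)[v,\dots,v]$ is $C$-Lipschitz in $L^2$ for $|v|\le1$.

**(G2)** Let $X_1,\dots,X_m$ be independent copies of a centered GP with constant variance $\sigma^2$. With probability at least $1-e^{-p}$,

$$\sup_t\Big(\sum_qX_q(t)^2\Big)^{1/2}\le\sigma\sqrt m+\mathbb E\sup_tX_1(t)+\sigma\sqrt{2p}.$$

This is the Chevet–Gordon inequality combined with concentration.

**Lemma B.1.** *With probability at least $1-Ce^{-m_0}$, the following hold for all addresses $a$ of node $j$ arising from $\mathcal Z$, all $|v|=1$ and all $|u|\le5$:*

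- *(a) $|\pi_j(a)|\le2$, $\;|D\pi_j(a)v|\le2\Lambda$ and $|D^2\pi_j(a)[v,v]|\le2\Lambda^2$;*
- *(b) $|\langle\chi(\pi_j(a)),D\pi_j(a)v\rangle|\le\eta$;*
- *(c) the function $h_j(u,a)+\langle u,\pi_j(a)\rangle$ and its first two derivatives have norm at most $\eta$.*

*Proof.* The addresses form a convex set of radius at most $5\sqrt n$ and dimension at most $p\triangleq2m_j/Q$, and $p\ge m_0$. Put $\varrho=C\Lambda\sqrt n$.

(a) For $l=0,1,2$, the coordinates of $D^l\pi_j(a)[v,\dots,v]$ are independent, with constant variance $1$, $\Lambda^2$ and $3\Lambda^4$ respectively. By (G1) and (G2), the supremum of the normalized norm is at most $\Lambda^l(\sqrt3+C\varrho Q^{-1/2})\le2\Lambda^l$.

(b) For fixed $(a,v)$, the vectors $\pi_j(a)$ and $D\pi_j(a)v$ are independent. Given $\pi_j(a)$ with $|\pi_j(a)|\le2$, the inner product is a centered Gaussian of variance at most $4\Lambda^2/m_j$. Its absolute value exceeds $\eta/2$ with probability at most $2\exp(-m_j\eta^2/(32\Lambda^2))$. On the event in (a), it is $C\Lambda^2$-Lipschitz in $(a,v)$. A union bound over a net of size $(C\Lambda^2n/\eta)^{2p}$ proves (b), by the choice of $Q$.

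(c) By Taylor's formula, the function equals

$$h_j(0,a)+\int_0^1(1-t)\,D_u^2h_j(tu,a)[u,u]\,dt .$$

Applying (G1) to $H_j(0,\cdot)$ bounds the first term and its first two derivatives by $C\Lambda^2\omega\varrho\sqrt{p/m_j}$. Every derivative of the second term involves at least two $u$-derivatives of $h_j$. So (G1) in dimension at most $2m_j$ bounds it and its first two derivatives by $C\Lambda^2\varrho/\omega$. The total is at most $C\Lambda^3\sqrt n\,Q^{-1/4}\le\eta$. ∎

Let $\mathcal E$ be the event that Lemma B.1 holds at all $2n$ nodes, for $H_j$ and for every $H_j^{(i)}$. Since $N\le d$ and $m_0\ge\sqrt d$, we have $\mathbb P(\mathcal E)\ge0.999$.

## Appendix C: Theoretical Analyses

### C.1 Proof of Proposition 1

(1) On the regularity event, $\|\nabla f_i-\nabla F\|\le\sqrt{NG}$ everywhere. Moreover, $F-\mu$ has the law of $(f_1-f_2)/\sqrt{2N}$. Hence, with probability at least $0.98$, regularity holds and $\|\nabla f_i-\nabla\mu\|\le2\sqrt{NG}$ everywhere. By sending these vectors with the stated number of bits, the clients give the server an estimate $\widehat g$ with $\|\widehat g-\nabla F(x)\|\le\sqrt\epsilon/8$.

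Let $x^+$ be the projection of $x-\widehat g/\beta$ onto $\mathcal X$, and let $u=\beta(x-x^+)$. Then $u-\widehat g$ lies in the normal cone at $x^+$, and smoothness gives

$$\|\nabla F(x^+)+u-\widehat g\|\le2\|u\|+\frac{\sqrt\epsilon}8,\qquad F(x^+)\le F(x)-\frac{\|u\|}{\beta}\Big(\frac{\|u\|}2-\frac{\sqrt\epsilon}8\Big).$$

If $\|u\|\le3\sqrt\epsilon/8$, output $x^+$. Otherwise $F$ decreases by at least $3\epsilon/(128\beta)$, which can happen only $\mathcal O(\beta\Delta/\epsilon)$ times.

(2) The functions $F$ and $2\mu-F$ have the same law, so with positive probability both are $\beta$-smooth and bounded below. Their average $\mu$ therefore has these properties, and the descent above shows that it has an $\epsilon/4$-stationary point $x$.

Let $\Sigma$ be the covariance of $\nabla f_1(x)$. The heterogeneity $Z$ at $x$ is a nonnegative Gaussian quadratic form, with $\mathbb EZ\ge\operatorname{tr}\Sigma/2$ and $\mathbb EZ^2\le3(\mathbb EZ)^2$. The Paley–Zygmund inequality gives $\mathbb P(Z\ge\mathbb EZ/2)\ge1/12$, so $\operatorname{tr}\Sigma\le4G$. By Markov's inequality, $\|\nabla F(x)-\nabla\mu(x)\|^2>\epsilon/4$ has probability at most $16G/(N\epsilon)\le0.1$. ∎

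### C.2 Proof of Proposition 2

Call $(j,s)$ **rising** if $0<w_{j,s}<1$. At most $2^s$ pairs of level $s$ are rising in each lane, and

$$0\le w_{j,s}'\le C2^{-s}\sqrt{w_{j,s}},\qquad|w_{j,s}''|\le C4^{-s}.\tag{4}$$

The penalty of a lane vanishes for phases in $[0,1]$, and $\alpha(8n)=\alpha'(8n)=0$. So $\mu_0$ is continuously differentiable and piecewise smooth in $\tau$, and it suffices to bound second derivatives on each piece.

Let dots denote derivatives along a line of unit speed in $\|\cdot\|_*$. Since $\lambda_s\le4\lambda_{s-1}$, we have $\sum_{j,s}\lambda_s^2|\dot e_{j,s}|^2\le C$. With $|e_{j,s}|\le10$, (4) and the Cauchy–Schwarz inequality, this gives

$$\sum_j|\dot E_j|^2\le C+C\sum_s\lambda_s^22^{-s}\le C,\qquad\sum_j|\ddot E_j|\le C\sum_s\big(\lambda_s2^{-s}+2^{-s/2}\big)\le C.$$

The map $E\mapsto\psi(|E|^2)$ and its first two derivatives are bounded. Hence the sum of $\psi(|E_j|^2)$ over a lane is at most $n$, its first derivative is at most $C\sqrt n$, and its second derivative is at most $C$. Since $|\alpha'|\le C/n$ and $|\alpha''|\le C/n^2$, the function $\mu_0$ is $C$-smooth.

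Each register occurs in at most $D$ addresses, so $\sum_j|\dot a_j|^2\le D$. By Lemma B.1(a), the first two derivatives of $\sum_j\langle z_{j,0},\pi_j(a_j)\rangle$ are at most

$$C\sum_j\big(|\dot z_{j,0}|+\Lambda|\dot a_j|\big)\le C\Lambda\sqrt n\quad\text{and}\quad C\sum_j\big(\Lambda|\dot z_{j,0}||\dot a_j|+\Lambda^2|\dot a_j|^2\big)\le C\Lambda^2,$$

and the sum itself is at most $20n$ in absolute value. The same holds for $\pi_j^{(i)}$. Finally, the penalty contributes at most $C(\lambda_s+\lambda_{s+1})$ to $|\nabla_{j,s}\widetilde F|$, and the other terms contribute at most $C\Lambda$. ∎

### C.3 Proof of Theorem 1

Write $\psi_j=\psi(|E_j|^2)$ and $\psi_j'=\psi'(|E_j|^2)\in(0,1]$.

**First registers.** We have $\nabla_{j,0}\widetilde F=z_{j,0}-\pi_j(a_j)+q_j$, where the penalty contributes $q_j$ with $|q_j|\le C\psi_j'|E_j|\le C\sqrt{\psi_j}$. The label $y_j$ is the projection of $\pi_j(a_j)$ onto the convex range of $\chi$, which contains $z_{j,0}$. Hence $\langle z_{j,0}-\pi_j(a_j),z_{j,0}-y_j\rangle\ge|z_{j,0}-y_j|^2$, and (3) gives

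$$|z_{j,0}-y_j|^2\le g_{j,0}+C\sqrt{\psi_j}.\tag{5}$$

**Rising registers.** Let $(j,s)$ be rising, so that its phase is less than $j+\theta_s$. Then $\alpha=1$, and $w_{j,s+1}=0$ if $s<S$. Every level-$s$ child $j'$ of $j$ satisfies $j'\ge j+\theta_s$, so $\psi_{j'}=0$. With $X_{j,s}\triangleq2\psi_j'\lambda_s^2w_{j,s}^2|e_{j,s}|^2$, we have

$$\langle\nabla_{j,s}\widetilde F,e_{j,s}\rangle=X_{j,s}-\sum_{j'}\langle z_{j',0},D\pi_{j'}(a_{j'})e_{j,s}\rangle .$$

Here the sum is over the level-$s$ children, and $e_{j,s}$ occupies the slot of $j$ in the address. By (5), $|z_{j',0}-y_{j'}|\le\sqrt{g_{j',0}}$. So (3) and Lemma B.1(a),(b) give

$$X_{j,s}\le\lambda_sg_{j,s}+10\sum_{j'}\big(\eta+2\Lambda\sqrt{g_{j',0}}\big).$$

Sum this over the rising pairs of level $s$. At most $C2^s$ edges are involved, and each child occurs at most $D$ times. Hölder's inequality and $2^s\eta\le\delta$ yield

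$$\sum_{j\text{ rising}}X_{j,s}\le C\big(\lambda_s2^{s/2}\delta+2^s\eta+\Lambda2^{3s/4}\sqrt\delta\big)\le C\Lambda\lambda_s2^{3s/4}\sqrt\delta .\tag{6}$$

**The clock.** Only the penalty depends on $\tau$, so

$$\partial_\tau\widetilde F=\sum_j\alpha'(t)\psi_j+\sum_{(j,s)\text{ rising}}Y_{j,s},\qquad Y_{j,s}\triangleq2\psi_j'\lambda_s^2w_{j,s}w_{j,s}'|e_{j,s}|^2 .$$

By (4) and $|e_{j,s}|\le10$, we have $Y_{j,s}\le C2^{-s}\lambda_s^{1/2}X_{j,s}^{3/4}$. Therefore

$$\sum_{(j,s)\text{ rising}}Y_{j,s}\overset{(a)}{\le}C\sum_s\lambda_s^{1/2}\Big(2^{-s}\sum_{j\text{ rising}}X_{j,s}\Big)^{3/4}\overset{(b)}{\le}C(\Lambda^2\delta)^{3/8}\sum_s\lambda_s^{5/4}2^{-3s/16}\le C(\Lambda^2\delta)^{3/8},$$

where $(a)$ is Hölder's inequality and $(b)$ uses (6).

We always have $\alpha'\le0$. One lane has its phase in $[3n,7n]$, where $\alpha'\le-1/(8n)$ and all $w_{j,s}=1$. Since $\partial_\tau\widetilde F\ge-\delta$ and $g_{j,0}\le\delta$, that lane satisfies

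$$\frac1n\sum_j(\psi_j+g_{j,0})\le C(\Lambda^2\delta)^{3/8}.$$

By Markov's inequality, all but $n/32$ of its nodes have $\psi_j+g_{j,0}\le\zeta$, where $\zeta\le CC_2^{-3/8}\Lambda^{-4}$. For such a node, (5) and the Cauchy–Schwarz inequality give

$$|z_{j,s}-y_j|\le|z_{j,0}-y_j|+|E_j|\Big(\sum_{s'\ge1}\lambda_{s'}^{-2}\Big)^{1/2}\le C\zeta^{1/4}\le\frac1{8\Lambda}$$

when $C_2$ is large. These nodes are correct, and Lemma 1 supplies the path. ∎

### C.4 Proof of Theorem 2

We need two lemmas. The first reduces conditioning on a message to conditioning on a small number of function values.

**Lemma C.1.** *Let $(X_a)_{a\in\mathcal A}$ be a finite family of random vectors, $A$ an event, and $B'\ge0$. Then $A$ can be partitioned into an event $A_\perp$ with $\mathbb P(A_\perp)\le2^{-B'}$ and events $A_I$, indexed by sets $I\subseteq\mathcal A$ of size at most $B'$, with the following property. If $a\in\mathcal A$, $Y\in\sigma(X_I,X_a)$ and $\mathbb P(Y\mid X_I)\le q$ almost surely, then $\mathbb P(A_I\cap Y)\le2q\,\mathbb P(A_I)$.*

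*Proof.* Process all subsets $I$ in order of decreasing size. If $A'$ is the part of $A$ that remains, let $u_I=\mathbb P(A'\mid X_I)$ and remove $A_I=A'\cap\{u_I\ge2^{|I|-B'}\}$. This part is empty when $|I|>B'$. From this step on, the remainder has conditional probability less than $2^{|I|-B'}$ given $X_I$. The last step, $I=\emptyset$, leaves $A_\perp$.

For $a\notin I$, the set $I\cup\{a\}$ was processed before $I$, so

$$\mathbb P(A_I\mid X_I,X_a)\le2^{|I|+1-B'}\,\mathbf 1\{u_I\ge2^{|I|-B'}\}\le2\,\mathbb P(A_I\mid X_I).$$

For $a\in I$, the inequality between the outer terms is trivial. Multiply by $\mathbf 1_Y$ and take expectations. ∎

Let $\varphi_j$ be a Hilbert space feature map of the kernel $\exp(-\Lambda^2|y-y'|^2/2)$ on $\mathbb R^{m_j}$. It has unit norm and is $\Lambda$-Lipschitz. Write $P_U$ for the orthogonal projection onto $U$. The second lemma shows that the feature of a partly random label is far from any fixed subspace of polynomial dimension.

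**Lemma C.2.** *Let $m=m_j$, and let $U$ be a subspace of dimension at most $m^{2K+4}$. Let $V=v+\sigma\xi$, where $v\in\mathbb R^m$ is fixed, $\sigma\in[1/3,1]$, and $\xi$ has independent standard normal coordinates. Then*

$$\mathbb P\big(|V|\le2\ \text{ and }\ \|P_U\varphi_j(\chi(V))\|\ge\tfrac12\big)\le\exp\big(-m/(32\Lambda^2)\big).$$

*Proof.* If $|v|>4$, the event requires $|\xi|\ge2$, which has probability at most $e^{-m/2}$. Assume $|v|\le4$. Then at least half of the coordinates satisfy $|v_p|\le6$.

Let $y=\chi(V)$, and let $y'$ be an independent copy. The feature map is a tensor product over the coordinates, and the coordinates are independent. So the operator $T=\mathbb E[\varphi_j(y)\varphi_j(y)^\top]$ equals $\bigotimes_pT_p$, where $T_p\succeq0$, $\operatorname{tr}T_p=1$ and

$$u_p\triangleq1-\operatorname{tr}T_p^2=\mathbb E\big[1-e^{-\Lambda^2(y_p-y_p')^2/m}\big]\le\frac{2\Lambda^2}m\le m^{-1/2}.$$

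If $|v_p|\le6$, compactness gives $\mathbb E\min\{(y_p-y_p')^2,1\}\ge c_0$ for an absolute constant $c_0>0$. Hence $u_p\ge c_0\Lambda^2/(2m)$ for at least half of the coordinates.

Let $1-t_p$ be the top eigenvalue of $T_p$. From $(1-t_p)^2\le\operatorname{tr}T_p^2\le1-t_p$ we get $u_p/2\le t_p\le u_p$. Put $\vartheta=2/\ln m\le1$. Then $t_p^\vartheta\le1/e$, so

$$\operatorname{tr}T_p^{1+\vartheta}\le1-t_p+t_p^{1+\vartheta}\le e^{-u_p/4},\qquad\operatorname{tr}T^{1+\vartheta}\le e^{-c_0\Lambda^2/16}.$$

Hölder's inequality for traces gives, for large $C_1$,

$$\big(\operatorname{tr}P_UT\big)^{1+\vartheta}\le(\dim U)^\vartheta\operatorname{tr}T^{1+\vartheta}\le e^{4K+8-c_0\Lambda^2/16}\le\frac1{256}.$$

Thus $\operatorname{tr}P_UT\le1/16$ and $\mathbb E\|P_U\varphi_j(y)\|\le1/4$. This norm is a $\Lambda/\sqrt m$-Lipschitz function of $\xi$ in the usual Euclidean norm, so Gaussian concentration completes the proof. ∎

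We now prove Thm. 2.

**Two parties.** Fix the seed. Split the clients into parties $b\in\{1,2\}$ of sizes $N_b\ge N/3$, and write $\bar b$ for the other party. The input of a party consists of all its clients' fields. Then

$$\pi_j=\sum_b\sqrt{N_b/N}\;\pi_j^b,$$

where $\pi_j^1$ and $\pi_j^2$ are independent, have the law of $\pi_j$, and are determined by the respective inputs.

Given a transcript of the first $r$ rounds, let $A^{b,r}$ be the set of inputs on which party $b$ answers each earlier part of that transcript as recorded. The transcript occurs exactly on $A^{1,r}\times A^{2,r}$. Messages within a round are simultaneous, so $A^{b,r+1}$ is determined by the first $r$ rounds and the input of party $b$.

**Exposed addresses.** Let $\mathcal A_j$ be a $1/(32\Lambda^2)$-net of the addresses of node $j$ with

$$\ln|\mathcal A_j|\le\frac{2m_j}{Q}\ln(C\Lambda^2n)\le\frac{m_j}{64\Lambda^2}.$$

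For each node $j$, each $1\le r\le R$ and each possible set $A^{b,r}$, fix a partition from Lemma C.1, using the family $(\pi_j^b(a))_{a\in\mathcal A_j}$ and $B'=d^K+m_0$. For $r=0$, use the single part $A_\emptyset$, which has the property in the lemma trivially.

Let $I_j^{b,r}$ be the index of the part containing the actual input of party $b$. If that part is $A_\perp$, set $I_j^{b,r}=\emptyset$ and declare a failure. Summing over transcripts, a failure has probability at most $2^{-m_0}$ for each $(b,r,j)$.

Call $a\in\mathcal A_j$ **$(b,r)$-fresh** if the GP posterior variance at $a$, for noiseless observations at the locations $I_j^{b,r}$, is at least $7/16$. Here the kernel is $\exp(-\Lambda^2|a-a'|^2/2)$.

For an address $a$ of a child of $j$, let $a[j]$ be its entry in the slot of $j$. Define

$$U_j^{b,r}\triangleq\operatorname{span}\big\{\varphi_j(a[j]):j\to j',\ a\in I_{j'}^{b,r}\big\}\quad(r\le R),\qquad U_j^{b,R+1}\triangleq\operatorname{span}\{\varphi_j(z_{j,0})\},$$

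where $z$ is the output. These subspaces have dimension at most $nB'\le m_j^{2K+4}$. For every $r\le R$, the subspace $U_j^{b,r+1}$ is determined by the first $r$ rounds and the input of party $b$.

The feature of an address of $j'$ is the tensor product of the features of its entries. The features of $I_{j'}^{b,r}$ therefore lie in the tensor product of $U_j^{b,r}$ with the remaining factors. Posterior variance is squared distance from the span of the observed features, so for every edge $j\to j'$ and $r\le R$,

$$\|P_{U_j^{b,r}}\varphi_j(a[j])\|\le\tfrac34\quad\Longrightarrow\quad a\in\mathcal A_{j'}\text{ is }(b,r)\text{-fresh}.\tag{7}$$

**Labels at fresh addresses.** We claim that, with probability at least $0.999$, for all $b$, $j$, $0\le r\le R$ and $a\in\mathcal A_j$,

$$a\text{ is }(\bar b,r)\text{-fresh and }|\pi_j(a)|\le2\quad\Longrightarrow\quad\big\|P_{U_j^{b,r+1}}\varphi_j(\chi(\pi_j(a)))\big\|<\tfrac12.\tag{8}$$

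Fix $b,j,r,a$, a transcript of $r$ rounds, and an input of party $b$ in $A^{b,r}$. This fixes $\pi_j^b(a)$ and $U_j^{b,r+1}$. Also fix a part $A_I$ of $A^{\bar b,r}$ for which $a$ is fresh.

Under the prior of party $\bar b$, conditioned on the values of $\pi_j^{\bar b}$ on $I$, we have $\pi_j(a)=v+\sigma\xi$ with $7/48\le\sigma^2\le1$. By Lemmas C.2 and C.1, the probability that the input of $\bar b$ lies in $A_I$ and violates (8) is at most $2e^{-m_j/(32\Lambda^2)}\mathbb P(A_I)$.

Sum over the parts, integrate over the input of $b$, and sum over transcripts. The weights add up to at most one, because the rectangles are disjoint. A union bound over $b,j,r,a$, including the failures, bounds the probability that (8) fails by

$$4n^2\big(2^{-m_0}+2e^{-m_0/(64\Lambda^2)}\big)\le0.001 .$$

**Induction along the path.** Assume $\mathcal E$ and (8), and suppose that $j_0\to\dots\to j_R$ is a path of correct nodes. Let $\widehat a_r$ be a net point nearest to $a_{j_r}$, and put $\widehat y_r=\chi(\pi_{j_r}(\widehat a_r))$. By correctness and Lemma B.1(a), every register of $j_r$ is within $3/(16\Lambda)$ of $\widehat y_r$.

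We show that $\widehat a_r$ is $(b,r)$-fresh for both parties $b$. This holds for $r=0$, since nothing is exposed. If it holds for $r$, then (8) gives

$$\big\|P_{U_{j_r}^{b,r+1}}\varphi_{j_r}(\widehat y_r)\big\|<\tfrac12\qquad\text{for both }b.\tag{9}$$

For $r<R$, the entry $\widehat a_{r+1}[j_r]$ is within $1/(4\Lambda)$ of $\widehat y_r$. Its feature therefore has a projection of norm less than $3/4$, and (7) continues the induction.

For $r=R$, the same Lipschitz bound and (9) show that the unit vector $\varphi_{j_R}(z_{j_R,0})$ has a projection of norm less than $3/4$ onto its own span. This is a contradiction. ∎

### C.5 Proof of Theorem 3

We work on $\mathcal E$. In each setting we find parameters $(\beta_0,\Delta_0,G_0)$ for which the prior is regular, and a tolerance $\epsilon_0$ at which stationary points are balanced. For heterogeneity we use $\sum_i\|\nabla f_i-\nabla F\|^2\le\sum_i\|\nabla f_i-\nabla\mu\|^2$.

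**Box Setting.** By Jensen's inequality, $x\mapsto(\tau,z)$ is $\nu$-Lipschitz into $\|\cdot\|_*$, and each register ranges over $[-1,1]^{m_j}$. By Lemma B.1(c), the remainder $F-\widetilde F$ and its first two derivatives in $(\tau,z)$ are at most $2n\eta=\delta/4$. The same holds for $(f_i-\widetilde f_i)/\sqrt N$. So Prop. 2 shows that the prior (1) is regular, with $|f_i|\le\sqrt N\Delta_0$, for

$$\beta_0=C\Lambda^2\nu^2,\qquad\Delta_0=Cn,\qquad G_0=CN\Lambda^2n\nu^2 .$$

Let $\epsilon_0=(\nu\delta/4)^2$, and let $x$ be $\epsilon_0$-stationary with witness $u=\nabla F(x)+v$. The first coordinate is unconstrained and the remainder does not depend on it, so $|\partial_\tau\widetilde F|\le\delta/4$.

Any $z'\in[-1,1]^{m_j}$ is the value of register $(j,s)$ at some $x'\in\mathcal X$ that differs from $x$ only in the corresponding block. The block has diameter $2\lambda_s/\nu$. If $u_{j,s}$ is the part of $u$ in that block, then

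$$\langle\nabla_{j,s}F,z_{j,s}-z'\rangle=\nabla F(x)^\top(x-x')\le u^\top(x-x')\le2\lambda_s\|u_{j,s}\|/\nu .$$

Take $z'=y_j$ for $s=0$ and $z'=z_{j,s-1}$ for $s\ge1$. This gives (3) with

$$g_{j,s}=2\|u_{j,s}\|/\nu+2|\nabla_{j,s}(F-\widetilde F)|/\lambda_s .$$

These numbers have Euclidean norm at most $\delta/2+\delta/2$, so the point is balanced.

**Unconstrained Setting.** Take $x_0=0$. Composition with $\varsigma$ adds at most $C\sum_{j,s}|\nabla_{j,s}\widetilde F|\,|\dot z_{j,s}|^2\le C\Lambda$ to a second derivative along a unit direction. The last term of (2), which we call the barrier, is nonnegative and $W$-smooth, and it vanishes at $x_0$. So Prop. 2 gives regularity with

$$\beta_0=C\Lambda^2,\qquad\Delta_0=Cn,\qquad G_0=CN\Lambda^2n .$$

Let $\|\nabla F(x)\|^2\le\epsilon_0\triangleq(\delta/10)^2$. Comparing the gradient of the barrier with the other terms gives

$$W\lambda_s^2(|z_{j,s}|-\rho_s)_+\le|\nabla_{j,s}F|+C\Lambda\lambda_s\le C\Lambda\lambda_s .$$

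By the choice of $W$, this implies $|z_{j,s}|\le\rho_s+1/\lambda_s=\rho_{s+1}<4$. Hence $\varsigma$ is the identity near $z$.

Moreover, $|y_j|\le\rho_0$ and $|z_{j,s-1}|\le\rho_s$. Each test point $z'$ in (3) therefore minimizes the convex barrier of its register, and the gradient of the barrier has a nonnegative inner product with $z_{j,s}-z'$. So (3) holds with $g_{j,s}=10|\nabla_{j,s}F|/\lambda_s$. Also $|\partial_\tau\widetilde F|\le\delta/10$, so the point is balanced.

**Conclusion and Rescaling.** By Thms. 1 and 2, a protocol with at most $d^K$ bits and $R\le n/2-1$ rounds finds an $\epsilon_0$-stationary point with probability at most $0.002$. In both settings, for an absolute constant $C_4$,

$$\max\{\beta_0\Delta_0,\,G_0/N\}/\epsilon_0\le C\Lambda^2n/\delta^2\le C_4K^{14}n .$$

Choose $n=\lfloor8\Gamma/(C_0K^{14})\rfloor$ with $C_0$ large. Then $n\ge8$, $\;n/2-1\ge\Gamma/(C_0K^{14})$ and $C_4K^{14}n\le\Gamma$. Also $Q\le\Gamma^{C_3+1}$, so $Q^{4n}\le\Gamma^\Gamma\le d$, as the construction requires.

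Finally, replace $f_i$ by $\gamma f_i(\cdot/L)$, where $\gamma$ and $L$ solve $\gamma\beta_0/L^2=\beta$ and $\gamma^2\epsilon_0/L^2=\epsilon$. The smoothness becomes $\beta$ and the tolerance becomes $\epsilon$. The gap and the heterogeneity become

$$\gamma\Delta_0=\frac{\beta_0\Delta_0}{\epsilon_0}\cdot\frac\epsilon\beta\le\Delta,\qquad\frac{G_0}{\epsilon_0}\,\epsilon\le G .$$

The rescaled prior is $(\beta,\Delta,G)$-regular, which proves the theorem. ∎
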